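# A Short and Sharp Regret Analysis of Discounted Preference Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract:** The discounted preference bandit (DPB) of Kim, Lee, Kim and Lee learns a changing user preference from pairwise comparisons. Its main theorem asserts regret $\tilde O(B_T\sqrt{dT})$ over $T$ rounds in dimension $d$, with at most $B_T$ changes. We show that this statement is false, and give a short, self-contained proof of a sharp replacement. For the unmodified algorithm, the regret is $\tilde O(B_T\sqrt{dT}+(dT)^{3/4})$. The second term is attained on a fixed instance, whatever answers the user gives. The asserted bound does hold when $B_T\ge(dT)^{1/4}$, and, with an instance-dependent constant, when rewards have a positive gap. No discount factor gives worst-case regret below order $T^{2/3}$.

**Keywords:** preference-based learning; non-stationary logistic bandit; discounted likelihood; regret bounds

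## 1. Introduction

A robot can learn what its user wants by showing two behaviors and asking which is better. Because the user's taste may change, old answers should count for less than new ones. Kim et al. [1] built DPB on this idea. Their Theorem 1 is a confidence bound for a discounted likelihood estimator. Their main result, Theorem 2, asserts regret $\tilde O(B_T\sqrt{dT})$ with high probability, and its proof takes the discount factor $\gamma=1-(dT)^{-1/2}$.

**The main theorem of [1] is false as stated, so we do not prove it at that strength.** Between (A15) and (A16), the proof in [1] drops a term $dT\ln(1/\gamma)$, which has order $\sqrt{dT}$. Its last step also omits the factor $\sqrt d$ in the confidence radius. Our Theorem 3 shows that both factors are really present in the regret.

In this paper, we prove the per-round confidence bound of [1] with its original radius, and then a corrected regret bound. The correction contains the asserted bound throughout the range of $B_T$ where it is true, up to logarithmic factors. It also preserves the conclusion of [1] that DPB has sublinear regret when $B_T=O(T^{1/2-\epsilon})$.

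The whole upper-bound proof is in Appendices A and B. It consists of a Gaussian integral, a convexity inequality and a telescoping determinant. Beyond elementary facts, it quotes only Hoeffding's lemma. Appendix C contains the counterexamples and is not needed for the upper bound.

## 2. Related Work

### 2.1. Discounted Bandits

Russac et al. analyzed discounting for linear [2] and generalized linear [3] bandits, using two design matrices. The rate $d^{2/3}B_T^{1/3}T^{2/3}$ and a gap-dependent $\sqrt T$ rate were obtained in [4] through self-concordance and a weighted Bernstein inequality. Lee and Oh [6] reach the former rate by mirror descent and a mix-loss argument. These rates are therefore known for relatives of DPB, with better dependence on the curvature of the link than we seek here. A $\sqrt T$ rate without a gap is possible for a different algorithm that restarts adaptively [7].

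The closest analysis, and the simplest we know, is that of Wang, Zhao and Zhou [5], who showed that one design matrix can control both bias and noise. We keep that idea. Their generalized linear argument passes through a non-convex projection and relies on the time-uniform confidence radius of [2]. Our proof needs neither. It also avoids the averaged Jacobian of [1,4], the squared-weight matrix of [2,4], and stopping times.

### 2.2. Confidence Bounds

Our Gaussian integral is the method of mixtures [8,9], used at one fixed time. Wu [10] showed that the discounted inequality of [2] is valid at a fixed time but false uniformly in time, and repaired it by enlarging the radius. That repair would alter DPB. We keep the radius and count the rounds in which it fails, as in classical UCB analyses [11,12]. The observation that makes this work is that the noise radius of DPB is twice what binary labels require, so failures are polynomially rare.

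The other ingredients are also known. Norm-constrained likelihood estimation replaces projection in [13], the discounted determinant argument comes from [2], and summing squared regrets goes back to [14].

### 2.3. Lower Bounds

Banerjee et al. [15] showed that low regret on a curved action set requires exploration in every direction. Inequality (A6) below uses the two-sign averaging argument of Ben Yahmed et al. [16]. We combine it with discounting, which forces the learner to keep repeating that exploration. Mendelson and Tadmor [17] proved lower bounds for sliding-window UCB that hold for every window. Our one-change example uses the same kind of inertia of old data that they exploit.

## 3. Problem Statement

### 3.1. Preliminaries

A trajectory $\xi$ has features $\Phi(\xi)\in\mathbb R^d$. A query is a difference $\Phi(\xi^A)-\Phi(\xi^B)$, and $\mathcal X$ denotes the compact set of queries. We write $\|x\|_V=\sqrt{x^\top Vx}$ and $\mu(z)=1/(1+e^{-z})$, so that $0<\dot\mu\le1/4$.

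### 3.2. Problem Formulation

In round $t$, the learner chooses $X_t\in\mathcal X$ and receives a label $R_t\in\{0,1\}$. Given the past and $X_t$, the label has mean $\mu(X_t^\top\theta_t^*)$, where $(\theta_t^*)$ is an unknown parameter sequence. We denote the noise by $\eta_t:=R_t-\mu(X_t^\top\theta_t^*)$.

## 4. Methods

We recall DPB with one query per update, which is the version analyzed in [1]. Fix $\gamma,\delta\in(0,1)$ and $\lambda>0$. The constants $D,S,c_\mu,N$ are defined in Section 5.

### 4.1. Absolute Upper Confidence Bound

Define the memory length, its partial sums and the design matrix by

$$H:=\frac1{1-\gamma},\qquad H_t:=\sum_{s=1}^t\gamma^{t-s},\qquad V_t:=\lambda I_d+\sum_{s=1}^t\gamma^{t-s}X_sX_s^\top .$$

DPB selects

$$X_t\in\arg\max_{x\in\mathcal X}U_t(x),\qquad U_t(x):=|x^\top\hat\theta_{t-1}|+\alpha_{t-1}\|x\|_{V_{t-1}^{-1}}.\tag{1}$$

The radius, exactly as in [1], is the nondecreasing sequence

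$$\alpha_t:=\frac1{c_\mu}\Big(\beta_t+\sqrt\lambda S+\frac{SD^2\gamma^NH}{\sqrt\lambda}\Big),\qquad \beta_t:=\sqrt{2\ln(1/\delta)+\ell_t},\qquad \ell_t:=d\ln\Big(1+\frac{D^2H_t}{d\lambda}\Big).$$

Since $\operatorname{tr}V_t\le d\lambda+D^2H_t$, the arithmetic–geometric mean inequality gives

$$\det(V_t/\lambda)\le e^{\ell_t}.\tag{2}$$

### 4.2. Discounted Parameter Estimation

The estimate $\hat\theta_t$ minimizes

$$L_t(\theta):=\sum_{s=1}^t\gamma^{t-s}\Big[\ln\big(1+e^{X_s^\top\theta}\big)-R_sX_s^\top\theta\Big]+\frac\lambda2\|\theta\|_2^2$$

over the ball $\Theta:=\{\theta:\|\theta\|_2\le S\}$.

## 5. Theoretical Analysis

Let $X_t^*$ maximize $|x^\top\theta_t^*|$ over $\mathcal X$. The regret is

$$\mathcal R_T:=\sum_{t=1}^Tr_t,\qquad r_t:=\mu\big(|X_t^{*\top}\theta_t^*|\big)-\mu\big(|X_t^\top\theta_t^*|\big)\in[0,\tfrac12].$$

The notation $\tilde O$ hides logarithmic factors and dependence on $D,S,\lambda,\delta$. We take $T\ge2$ and use the two assumptions of [1].

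**Assumption 1.** *Every $x\in\mathcal X$ satisfies $\|x\|_2\le D$, and every $\theta_t^*$ lies in $\Theta$.*

**Assumption 2.** *At most $B_T$ indices $t\in\{2,\dots,T\}$ have $\theta_t^*\ne\theta_{t-1}^*$.*

**Definition 1.** *Let $c_\mu:=\min_{|z|\le DS}\dot\mu(z)$ and $N:=\lceil H\ln H\rceil$.*

Note that $\gamma^NH\le e^{-N/H}H\le1$.

**Definition 2.** *A number $\Delta\in[0,\frac12]$ is a gap if, in every round, each query has regret either $0$ or at least $\Delta$.*

The value $\Delta=0$ is always a gap, and we read $1/0$ as $\infty$. We begin with the confidence bound.

**Theorem 1.** *Under Assumption 1, for each $t\ge0$ there is an event $E_t$ with $P(E_t^c)\le\delta e^{-\ell_t}$ on which the following holds. If $\theta\in\Theta$ and $\theta_s^*=\theta$ for all rounds $s\in(t-N,t]$, then*

$$\|\hat\theta_t-\theta\|_{V_t}\le\alpha_t .$$

Taking $\theta=\theta_t^*$ gives Theorem 1 of [1] for each round, with a smaller failure probability. The proof is in Appendix A. The stronger reading, with one event of probability $1-\delta$ serving all rounds, is false (Remark A1). The extra factor $e^{-\ell_t}$ lets us do without it.

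**Theorem 2.** *Under Assumptions 1–2, let $\Delta$ be a gap and put*

$$W_T:=\Big(1+\frac{D^2}\lambda\Big)\Big(\ell_T+dT\ln\frac1\gamma\Big),\qquad F_T:=\frac\lambda{D^2}\Big(\frac TH+1+\ln T\Big).$$

*With probability at least $1-\delta$,*

$$\mathcal R_T\le\frac{B_TN+F_T}2+\min\Big\{\frac{\alpha_T\sqrt{TW_T}}2,\ \frac{\alpha_T^2W_T}{4\Delta}\Big\}.\tag{3}$$

*In particular, for $\gamma=1-(dT)^{-1/2}$,*

$$\mathcal R_T=\tilde O\Big(\big(B_T+\min\{(dT)^{1/4},\,d/\Delta\}\big)\sqrt{dT}\Big).\tag{4}$$

*If $1\le B_T<T$ and instead $H=(dT/B_T)^{2/3}$, then $\mathcal R_T=\tilde O(d^{2/3}B_T^{1/3}T^{2/3})$.*

The proof is in Appendix B. Bound (4) recovers three parts of the claim in [1].

- It is the asserted bound whenever $B_T\ge(dT)^{1/4}$.
- Suppose the queries and parameters range over fixed finite sets. Then a positive gap exists, and the asserted bound holds for all $B_T\ge1$, with a constant proportional to $d/\Delta$.
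- For fixed $d$, it is sublinear whenever $B_T=O(T^{1/2-\epsilon})$, with no gap needed.

The next result, proved in Appendix C, shows that the general claim cannot be recovered.

**Theorem 3.** *Let $d\ge2$ and $D=S=1$, and let $\mathcal X$ be the unit ball.*

*(a) There are $c,H_0>0$, depending only on $\lambda$, with the following property. If $\theta_t^*\equiv e_1$ and $\max\{d^2,H_0\}\le H\le T^{2/3}$, then $\mathcal R_T\ge c\,dT/\sqrt H$ for every sequence of labels. In particular, for $\gamma=1-(dT)^{-1/2}$ and $T\ge\max\{d^3,H_0^2\}$,*

$$\mathcal R_T\ge c\,(dT)^{3/4}.$$

*(b) Let $d=2$ and $\lambda=1$, and fix $\delta$. There is $c>0$ such that, for every $\gamma\in(0,1)$, some parameter sequence with at most one change gives $\mathcal R_T\ge cT^{2/3}$ with probability $1-o(1)$ as $T\to\infty$, uniformly in $\gamma$.*

This is a legitimate preference problem, since the unit ball is the set of all differences of features in the ball of radius $1/2$. The constant sequence in (a) satisfies Assumption 2 with $B_T=1$. If an actual change is required, placing it in the last round alters the regret by at most $1/2$.

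Part (a) therefore refutes Theorem 2 of [1]. It also shows that the threshold $(dT)^{1/4}$ in (4) is sharp in both $d$ and $T$, up to logarithms. Part (b) shows that retuning $\gamma$ cannot restore the claim.

## 6. Conclusions

The regret of DPB can be bounded using only fixed-time concentration, because its confidence bound fails in few rounds. With one preference change, its worst-case regret has order $T^{3/4}$ under the published discount factor and $T^{2/3}$ under the best one, up to logarithms. We have not optimized the dependence on $c_\mu$ or treated batches of several queries.

## Appendix A. Proof of Theorem 1

**Proof.** Fix $t$, and define

$$Z_t:=\sum_{s=1}^t\gamma^{t-s}\eta_sX_s,\qquad E_t:=\{\|Z_t\|_{V_t^{-1}}\le\beta_t\}.$$

*Probability of $E_t$.* Hoeffding's lemma [18] states that a centered variable $\eta$ with values in an interval of length one satisfies $\mathbb Ee^{a\eta}\le e^{a^2/8}$ for all real $a$. Fix $v\in\mathbb R^d$ and apply the lemma conditionally for $s=t,\dots,1$, with $a=2\gamma^{t-s}v^\top X_s$. Since $a^2/8\le\frac12\gamma^{t-s}(v^\top X_s)^2$, we get

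$$\mathbb E\exp\big(2v^\top Z_t-\tfrac12\|v\|_{V_t}^2\big)\le\exp\big(-\tfrac\lambda2\|v\|_2^2\big).$$

Integrating both sides over $v$ gives

$$\mathbb E\Big[\det(V_t/\lambda)^{-1/2}\exp\big(2\|Z_t\|_{V_t^{-1}}^2\big)\Big]\le1 .$$

By (2) and Markov's inequality, $P(E_t^c)\le e^{\ell_t/2-2\beta_t^2}=\delta^4e^{-3\ell_t/2}\le\delta e^{-\ell_t}$.

*Error on $E_t$.* Let $\theta\in\Theta$ and $u:=\theta-\hat\theta_t$. We have $\nabla^2L_t\succeq c_\mu V_t$ on $\Theta$. Also $u^\top\nabla L_t(\hat\theta_t)\ge0$, because $\hat\theta_t$ minimizes $L_t$ over the convex set $\Theta$. Hence

$$c_\mu\|u\|_{V_t}^2\le u^\top\nabla L_t(\theta)=u^\top(\lambda\theta-Z_t+b_t),\tag{A1}$$

where $b_t:=\sum_{s\le t}\gamma^{t-s}\big(\mu(X_s^\top\theta)-\mu(X_s^\top\theta_s^*)\big)X_s$.

Under the hypothesis on $\theta$, only rounds $s\le t-N$ contribute to $b_t$. Since $\dot\mu\le1/4$, this gives $\|b_t\|_2\le SD^2\gamma^NH$. As $V_t\succeq\lambda I_d$, on $E_t$ we have

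$$\|\lambda\theta-Z_t+b_t\|_{V_t^{-1}}\le\sqrt\lambda S+\beta_t+\frac{SD^2\gamma^NH}{\sqrt\lambda}=c_\mu\alpha_t .$$

Applying Cauchy–Schwarz in (A1) gives $\|u\|_{V_t}\le\alpha_t$. □

## Appendix B. Proof of Theorem 2

**Proof.** Call round $t$ *good* if $E_{t-1}$ holds and the parameter is constant on the rounds in $[t-N,t]$.

*Few rounds are not good.* Each change spoils at most $N$ rounds. The event $E_0$ always holds. For $t\ge1$, Bernoulli's inequality gives $e^{\ell_t}\ge D^2H_t/\lambda$, and $H_t\ge t\gamma^t$ gives

$$\frac1{H_t}=\frac1H+\frac{\gamma^t}{H_t}\le\frac1H+\frac1t.\tag{A2}$$

Theorem 1 therefore yields

$$\mathbb E\,\#\{t<T:E_t\text{ fails}\}\le\delta F_T.\tag{A3}$$

By Markov's inequality, with probability at least $1-\delta$, all but $B_TN+F_T$ rounds are good. Each exceptional round costs at most $1/2$.

*Good rounds are cheap.* Put $w_t:=\|X_t\|_{V_{t-1}^{-1}}$. In a good round, Theorem 1 at time $t-1$ and rule (1) give

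$$|X_t^{*\top}\theta_t^*|\le U_t(X_t^*)\le U_t(X_t)\le|X_t^\top\theta_t^*|+2\alpha_{t-1}w_t,\tag{A4}$$

so $r_t\le\alpha_Tw_t/2$.

In every round, $V_t\succeq\gamma(V_{t-1}+X_tX_t^\top)$, and hence $\det V_t\ge\gamma^d(1+w_t^2)\det V_{t-1}$. Using $x\le(1+x)\ln(1+x)$, the bound $w_t^2\le D^2/\lambda$, and (2), we obtain

$$\sum_{t=1}^Tw_t^2\le\Big(1+\frac{D^2}\lambda\Big)\sum_{t=1}^T\ln(1+w_t^2)\le W_T.\tag{A5}$$

Thus $\sum_{t\text{ good}}r_t^2\le\alpha_T^2W_T/4$. Cauchy–Schwarz gives the first entry of the minimum in (3), and $r_t\le r_t^2/\Delta$ gives the second.

*Rates.* For $2\le H\le T$ we have $\ln(1/\gamma)\le2/H$. Then $N=\tilde O(H)$, $\alpha_T=\tilde O(\sqrt d)$, $W_T=\tilde O(dT/H)$ and $F_T=\tilde O(T/H)$, so

$$\mathcal R_T=\tilde O\Big(B_TH+\min\Big\{\frac{dT}{\sqrt H},\frac{d^2T}{H\Delta}\Big\}\Big).$$

Substitute $H=\sqrt{dT}$ or $H=(dT/B_T)^{2/3}$. If that value lies outside $[2,T]$, the stated rate already follows from $\mathcal R_T\le T/2$. □

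## Appendix C. Proof of Theorem 3

**Proof.** Here $c_\mu=\dot\mu(1)<1/5$. The score $U_t$ is positively homogeneous and positive away from zero, so every $X_t$ is a unit vector.

Let $\nu_t$ be the least eigenvalue of $V_{t-1}$, with unit eigenvector $v$. Since $\|x\|_{V_{t-1}^{-1}}\ge|v^\top x|/\sqrt{\nu_t}$, both choices of sign satisfy

$$\big\|\hat\theta_{t-1}\pm\alpha_{t-1}v/\sqrt{\nu_t}\big\|_2\le\max_{x\in\mathcal X}U_t(x)\le\|\hat\theta_{t-1}\|_2+\alpha_{t-1}w_t .$$

Square and average over the signs, as in [16]. Since $\|\hat\theta_{t-1}\|_2\le1$, this gives

$$\frac1{\nu_t}\le w_t^2+\frac{2w_t}{\alpha_{t-1}}.\tag{A6}$$

Put $p_t:=1-X_{t,1}^2$ and $q_t:=\sum_{s<t}\gamma^{t-1-s}p_s$. The last $d-1$ diagonal entries of $V_{t-1}$ sum to $(d-1)\lambda+q_t$. Moreover, if $\theta_t^*\equiv e_1$, then $r_t\ge c_\mu(1-|X_{t,1}|)\ge c_\mu p_t/2$. For that parameter sequence, therefore,

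$$q_t\ge(d-1)(\nu_t-\lambda),\qquad\sum_{t\le T}q_t\le H\sum_{t\le T}p_t\le\frac{2H}{c_\mu}\mathcal R_T.\tag{A7}$$

Inequalities (A5)–(A7) hold for every sequence of labels.

**Part (a).** The constants $C_1,C_2$ below depend only on $\lambda$, and we take $H_0\ge2$. From $\ln(1+x)\le\sqrt x$ and $H^{3/2}\le T$, we get

$$\ell_T\le d\sqrt{H/\lambda}\le\frac{dT}{H\sqrt\lambda}.$$

Hence $W_T\le C_1dT/H$. By (A5), at most $T/4$ rounds have $w_t^2>4C_1d/H$. Also $T\ge d^3\ge4d$, so at least $T/2$ rounds satisfy both $t>d$ and $w_t^2\le4C_1d/H$.

In each such round, (A2) gives $H_{t-1}\ge d/2$, so $\alpha_{t-1}^2\ge\ell_{t-1}\ge d\ln(1+\frac1{2\lambda})$. Since $d\le\sqrt H$, inequality (A6) yields $1/\nu_t\le C_2/\sqrt H$. For $H_0$ large enough, it follows that $\nu_t-\lambda\ge\sqrt H/(2C_2)$. Now (A7) gives

$$\frac{2H}{c_\mu}\mathcal R_T\ge\frac T2\cdot\frac{(d-1)\sqrt H}{2C_2},$$

which is the claim. For $H=\sqrt{dT}$, both $d^2\le H$ and $H\le T^{2/3}$ are equivalent to $T\ge d^3$.

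**Part (b).** Part (a) covers $\max\{4,H_0\}\le H\le T^{2/3}$. Two ranges remain.

*Short memory: $H<\max\{4,H_0\}$.* Take $\theta_t^*\equiv e_1$. For $t\ge2$, we have $V_{t-1}\succeq I_2+X_{t-1}X_{t-1}^\top$, so

$$w_t^2\le1-\tfrac12(X_t^\top X_{t-1})^2\le\tfrac12+p_t+p_{t-1}.$$

The last step is $\sin^2(\phi-\psi)\le2\sin^2\phi+2\sin^2\psi$, applied to the polar angles of $X_t$ and $X_{t-1}$. Since $w_t\le1$, $\alpha_{t-1}\ge5$ and $\nu_t\le1+q_t$, inequality (A6) gives

$$1-q_t\le\frac1{\nu_t}\le\frac9{10}+p_t+p_{t-1}.$$

Summing yields $(H+2)\sum_tp_t\ge(T-1)/10$. By (A7), the regret is linear in $T$.

*Long memory: $H>T^{2/3}$.* Let $n:=\lfloor T^{2/3}\rfloor$. Take $\theta_t^*=e_1$ for $t\le n$ and $\theta_t^*=e_2$ afterwards. Fix a small absolute constant $\varepsilon\in(0,1)$, chosen below, and let $T$ be large.

Since $H_{2n}\le2n\le2H$, the quantities $\alpha_{2n}^2$, $W_{2n}$ and $F_{2n}$ are $O(\ln T)$, uniformly in $\gamma$. Call a round $t\le2n$ *typical* if $E_{t-1}$ holds and $\alpha_{t-1}w_t\le\varepsilon$. Apply (A3) and (A5) with horizon $2n$. With probability $1-O(1/\ln T)$, only $O(\varepsilon^{-2}\ln^2T)$ of these rounds are not typical. We work on this event.

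By (A4), each typical $s\le n$ has $|X_{s,1}|\ge1-2\varepsilon$. Thus $X_s$ lies within $2\sqrt\varepsilon$ of $e_1$ or $-e_1$.

Consider a typical $t\in(n,n+\varepsilon n]$, and put $u:=e_1-\hat\theta_{t-1}$, so that $\|u\|_2\le2$. Apply (A1) at time $t-1$ with $\theta=e_1$. At most $\varepsilon n$ rounds contribute to $b_{t-1}$, so

$$c_\mu\|u\|_{V_{t-1}}^2\le c_\mu\alpha_{t-1}\|u\|_{V_{t-1}}+2\varepsilon n,\qquad\text{whence}\qquad\|u\|_{V_{t-1}}^2\le\alpha_{t-1}^2+\frac{4\varepsilon n}{c_\mu}=O(\varepsilon n).$$

At least $n/2$ rounds $s\le n$ are typical, and each has weight at least $\gamma^{2H}\ge1/16$ in $V_{t-1}$. One of them must therefore satisfy $(X_s^\top u)^2=O(\varepsilon)$, which implies $|u_1|=O(\sqrt\varepsilon)$. The constraint $\|e_1-u\|_2\le1$ then gives $\|u\|_2^2\le2u_1=O(\sqrt\varepsilon)$. The constants in these bounds are absolute.

Finally, $U_t(X_t)\ge U_t(e_1)$ implies $|X_{t,1}|\ge1-2\|u\|_2-\varepsilon$. Choose $\varepsilon$ small enough that this forces $|X_{t,2}|\le1/2$. Then $r_t\ge c_\mu/2$. For large $T$ there are at least $\varepsilon n/2$ such rounds, so $\mathcal R_T\ge c_\mu\varepsilon n/4$. □

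**Remark A1.** The confidence bound need not hold in all rounds simultaneously. The following is a logistic analogue of the example in [10]. Take $d=D=S=\lambda=1$, $\mathcal X=[-1,1]$ and $\theta_t^*\equiv0$. Then $X_s=\pm1$, and the signs $(2R_s-1)X_s$ are independent and uniform. After $N$ consecutive plus signs,

$$L_t'(1)\le2-(1-\mu(1))(H-1),\qquad V_t\ge H.$$

For a sufficiently large fixed $H$, this gives $\hat\theta_t=1$ and $\|\hat\theta_t\|_{V_t}\ge\sqrt H>\alpha_t$, because $\sup_t\alpha_t=O(\sqrt{\ln H})$. Such a run occurs by time $T$ with probability tending to one.
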